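# OPTIMAL CONDITIONING OF NONCOMMUTATIVE HANKEL MATRICES AND OF THE GNS CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for minimizer extraction in polynomial optimization depend on the condition number of a Hankel matrix. This article asks how small that number can be for a positive definite Hankel matrix of order $d\ge2$ in $g$ variables, written in the monomial basis. Up to a factor of at most $4^d$, the answer is $g^{d/4}$ in the free noncommutative setting, $g^{\lfloor d/2\rfloor}$ in the tracial setting, and $\binom{g+\lfloor d/2\rfloor}{g}$ in the commutative setting. In the free setting we also study the exact Lipschitz constant of the Gelfand-Naimark-Segal (GNS) construction, taken at the worst truncation of a positive definite Hankel matrix of norm one. Its infimum is $((e^{\mathfrak m}+o(1))g)^{d/4}$ as $g,d\to\infty$ with $d$ even, where $\mathfrak m$ is the Mahler measure of $(1+x)(1+y)+z$. In the commutative setting, the exact growth rate for each fixed $g$ is derived from a known complexification constant.

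*Mathematics Subject Classification.* Primary 15A12, 47A57; Secondary 90C22, 11R06.

*Key words and phrases.* Hankel matrix, condition number, GNS construction, noncommutative polynomial, trace, Mahler measure.

## 1. Introduction

Semidefinite relaxations of commutative, noncommutative (nc) and tracial polynomial optimization problems return positive semidefinite (psd) Hankel matrices [Las01, PNA10, BKP16]. Candidates for minimizers are obtained from them by the truncated GNS construction. Klep, Povh and Volčič proved that this step is robust. If $K,L$ are psd Hankel extensions of $H$, then their GNS operators satisfy

$$\frac{\|K^{(j)}-L^{(j)}\|_2}{\|H\|_2}\le\|\mathcal X^K_j-\mathcal X^L_j\|_H\le\frac{\|K^{(j)}-L^{(j)}\|_2}{\sigma_{\min}(H)};\tag{1.1}$$

see [KPV18, Theorem 3.2], and Section 2 for the notation. For positive definite (pd) $H$, the two bounds differ by the factor $\operatorname{cond}(H)=\|H\|_2/\sigma_{\min}(H)$. This raises two questions. How small can this factor be? And how robust can the GNS construction itself be?

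In one variable, pd Hankel matrices are exponentially ill-conditioned [Tyr94]. Beckermann [Bec00] showed that their least condition number in order $d$ equals $\gamma^d$ up to polynomial factors. Here $\gamma=e^{4G/\pi}\approx3.210$ and $G$ is Catalan's constant. Passing to a principal submatrix gives the same lower bound in $g$ variables. We know of no earlier estimate of the optimum that takes $g$ into account.

Let $\kappa_{\rm nc}(g,d)$, $\kappa_{\rm tr}(g,d)$ and $\kappa_{\rm c}(g,d)$ denote the infimum of $\operatorname{cond}(K)$ over the pd nc, tracial and commutative Hankel matrices $K$ of order $d$ in $g$ variables, respectively.

### 1.1. Contributions

(i) In Section 3 we determine the three quantities up to a factor independent of $g$. By Theorem 3.3, for all $g\ge1$ and $d\ge2$ the ratios

$$\frac{\kappa_{\rm nc}(g,d)}{g^{d/4}},\qquad\frac{\kappa_{\rm tr}(g,d)}{g^{\lfloor d/2\rfloor}},\qquad\frac{\kappa_{\rm c}(g,d)}{\binom{g+\lfloor d/2\rfloor}{g}}$$

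lie between $1$ and $4^d$. The upper bounds come from explicit matrices.

(ii) Proposition 2.1 identifies the best constant in the upper estimate of (1.1) for pd nc data. Consider its maximum over the proper truncations of a pd nc Hankel matrix of order $d$ and norm one, and let $\Lambda(g,d)$ be the infimum of this maximum. Our main result, Theorem 4.6, states that

$$\Lambda(g,d)=\big((e^{\mathfrak m}+o(1))\,g\big)^{d/4}\qquad(g,d\to\infty,\ d\text{ even}),$$

where

$$\mathfrak m=\frac4{\pi^2}\int_0^{\pi/2}\!\!\int_0^{\pi/2}\log^+(4\cos\theta\cos\theta')\,d\theta\,d\theta'\approx0.484.\tag{1.2}$$

By Jensen's formula, $\mathfrak m$ is the logarithmic Mahler measure of $(1+x)(1+y)+z$. Brunault [Bru] proved that it equals $-2L'(E,-1)$ for an elliptic curve $E$ of conductor 15.

(iii) In Section 5 we compute $\lim_d\kappa_{\rm c}(g,d)^{1/d}$ for every $g$. For matrices with a representing measure, this is essentially a reformulation of a recent result on complexified polynomials [ACP26]. The new point is that Hankel matrices without a representing measure have no better rate.

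## 2. Preliminaries

This section fixes the notation, computes the Lipschitz constant of the GNS construction, and describes the operators used in our constructions.

### 2.1. Hankel matrices

Let $\mathbb R\langle\boldsymbol x\rangle_d$ be the space of polynomials of degree at most $d$ in the noncommuting variables $x_1,\dots,x_g$. The involution $p\mapsto p^\intercal$ reverses words. We write $\|p\|_2$ for the Euclidean norm of the coefficient vector of $p$. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

An **nc Hankel matrix of order $d$** is a symmetric matrix $K=(\varphi(u^\intercal v))_{|u|,|v|\le d}$, where $\varphi$ is a linear functional on $\mathbb R\langle\boldsymbol x\rangle_{2d}$. It is **tracial** if $\varphi(uv)=\varphi(vu)$ whenever $|uv|\le2d$. **Commutative** Hankel matrices are defined in the same way, with commutative monomials in place of words. If $K$ is pd and $p,q$ have degree at most $d$, then

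$$\sigma_{\min}(K)\|p\|_2^2\le\varphi(p^\intercal p)\le\|K\|_2\|p\|_2^2,\qquad\varphi(p^\intercal q)^2\le\varphi(p^\intercal p)\varphi(q^\intercal q).\tag{2.1}$$

For a pd nc Hankel matrix $K$, let $H_k$ be its leading Hankel submatrix of order $k$, and let $K_{[k]}$ be the diagonal block indexed by the words of length $k$. Let $S_k$ be the Schur complement of $H_{k-1}$ in $H_k$, with $S_0=H_0$. In the notation of [KPV18, Section 4.2], $S_k$ is the nonzero block of $H_k-H_k^\flat$. We have

$$\sigma_{\min}(K)I\preceq S_k\preceq K_{[k]}.\tag{2.2}$$

### 2.2. The Lipschitz constant of the GNS construction

Let $H$ be a pd nc Hankel matrix of order $k$, and let $L$ be a psd Hankel extension of $H$ of higher order. Put $L^{(j)}=(L_{u,x_jv})_{|u|,|v|\le k}$. The GNS operators are $\mathcal X^L_j=H^{-1}L^{(j)}$. The operator norm for the scalar product defined by $H$ is denoted $\|\cdot\|_H$.

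**Proposition 2.1.** *Let $K$ be a pd nc Hankel matrix of order $d$, let $k<d$, and put $H=H_k$. Every psd Hankel extension $L$ of $H$ of order $d$ satisfies*

$$\|\mathcal X^K_j-\mathcal X^L_j\|_H\le\|S_k^{-1}\|_2\,\|K^{(j)}-L^{(j)}\|_2,$$

*and the constant $\|S_k^{-1}\|_2$ is the best possible.*

*Proof.* The matrix $H$ determines all moments of degree at most $2k$. Hence $K^{(j)}-L^{(j)}=E\Delta E^\intercal$, where $E$ is the inclusion of the span of the words of length $k$, and $\Delta$ is symmetric. Since $E^\intercal H^{-1}E=S_k^{-1}$, the matrix $H^{-1/2}ES_k^{1/2}$ is an isometry. Therefore

$$\|\mathcal X^K_j-\mathcal X^L_j\|_H=\|H^{-1/2}E\Delta E^\intercal H^{-1/2}\|_2=\|S_k^{-1/2}\Delta S_k^{-1/2}\|_2,$$

which gives the inequality.

Because $K$ is pd, every sufficiently small symmetric $\Delta$ occurs: subtract $\Delta_{u,v}$ from $\varphi(u^\intercal x_jv)$ for $|u|=|v|=k$. Equality holds for $\Delta=\xi\xi^\intercal$, where $\xi$ is an eigenvector for the least eigenvalue of $S_k$. □

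Accordingly we define

$$\operatorname{sens}(K)=\|K\|_2\max_{0\le k<d}\|S_k^{-1}\|_2,\qquad\Lambda(g,d)=\inf_K\operatorname{sens}(K),$$

where $K$ runs over the pd nc Hankel matrices of order $d$. By (2.2) we have $\Lambda(g,d)\le\kappa_{\rm nc}(g,d)$.

### 2.3. Weighted Fock space

The following model is standard; cf. [VDN92, AB98]. Let $\mathcal F$ be the real Hilbert space with the words as an orthonormal basis, and let $\Omega$ be the empty word. Given a bounded sequence $a_1,a_2,\ldots>0$, put

$$A_jw=a_{|w|+1}\,x_jw,\qquad X_j=A_j+A_j^\intercal.$$

Let $R_n$ be the map $p\mapsto p(X)\Omega$ on homogeneous polynomials of degree $n$.

A **walk** starts at height $0$, takes steps $\pm1$, and stays nonnegative. A step between the heights $k-1$ and $k$ has **level** $k$. Each down step is matched with the latest up step that is still unmatched. For a walk $\omega$ of length $n$, let $U(\omega)\subseteq\{1,\dots,n\}$ be the set of unmatched steps. Its size is the final height $h$. Let $a(\omega)$ be the product of the numbers $a_k$ over all steps of $\omega$, where $k$ is the level of the step.

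Expanding $X_{j_n}\cdots X_{j_1}\Omega$ gives $R_n=\sum_\omega R_\omega$, summed over the walks of length $n$. The map $R_\omega$ annihilates $x_{j_n}\cdots x_{j_1}$ unless the letters agree on every matched pair. In that case it returns $a(\omega)$ times the subword in the positions $U(\omega)$. There are $(n-h)/2$ matched pairs, so

$$\|R_\omega\|_2^2=g^{(n-h)/2}a(\omega)^2.\tag{2.3}$$

## 3. Condition numbers of Hankel matrices

This section treats the three settings together. Each lower bound comes from one test polynomial, and the upper bounds come from a common averaging construction.

### 3.1. Lower bounds

**Lemma 3.1.** *For $d\ge2$ we have*

$$\Lambda(g,d)\ge g^{d/4},\qquad\kappa_{\rm tr}(g,d)\ge g^{\lfloor d/2\rfloor},\qquad\kappa_{\rm c}(g,d)\ge\binom{g+\lfloor d/2\rfloor}{g}.$$

*Proof.* Let $K$ be pd with $\|K\|_2=1$. Put $q_k=\sum_{|w|=k}w^\intercal w$, so that $\|q_k\|_2^2=g^k$. By (2.2),

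$$\varphi(q_k)=\operatorname{Tr}K_{[k]}\ge g^k/\|S_k^{-1}\|_2.$$

If $d=2k$, then $\varphi(q_k)\le g^{k/2}$ by (2.1). If $d=2k-1$, then (2.1) gives

$$\varphi(q_k)=\sum_j\varphi(x_j\cdot q_{k-1}x_j)\le g^{(k-1)/2}\sum_j\varphi(x_j^2)^{1/2}\le g^{k/2}\varphi(q_1)^{1/2}\le g^{k/2+1/4}.$$

In both cases $k<d$ and $\|S_k^{-1}\|_2\ge g^{d/4}$.

Now let $k=\lfloor d/2\rfloor$. If $K$ is tracial, then

$$g^k\ge\varphi(q_k^2)=\sum_{|u|=|v|=k}\varphi(u^\intercal uvv^\intercal)=\sum_{|u|=|v|=k}\varphi\big((uv)^\intercal uv\big)\ge g^{2k}\sigma_{\min}(K).$$

If $K$ is commutative, the same computation applies to $\sum_uu^2$, where $u$ runs over the $\binom{g+k}{g}$ monomials of degree at most $k$. □

### 3.2. Upper bounds

Put $b_n=\frac1{2\pi}\int_0^{2\pi}(2\cos\theta)^n\,d\theta$. Thus $b_{2n}=\binom{2n}n$, and $b_n=0$ for odd $n$. The next lemma is an operator version of a device used in complexification estimates; cf. [MST99].

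**Lemma 3.2.** *Let $\Omega$ be a vector of degree $0$ in a $\mathbb Z$-graded real Hilbert space. Let $A_1,\dots,A_g$ be bounded operators raising the degree by one, and put $X_j=A_j+A_j^\intercal$. Define*

$$\varphi(w)=b_{2d-|w|}\langle w(X)\Omega,\Omega\rangle,\qquad|w|\le2d.\tag{3.1}$$

*Then $\varphi(p^\intercal p)\ge\|p(A)\Omega\|^2$ for all $p\in\mathbb R\langle\boldsymbol x\rangle_d$.*

*Proof.* If $p_n$ are the homogeneous components of $p$, then

$$\varphi(p^\intercal p)=\frac1{2\pi}\int_0^{2\pi}\Big\|\sum_n(2\cos\theta)^{d-n}p_n(X)\Omega\Big\|^2d\theta.\tag{3.2}$$

Complexify the space and consider the vector-valued polynomial

$$F(\zeta)=\sum_n(1+\zeta)^{d-n}p_n(A+\zeta A^\intercal)\Omega.$$

Let $V$ be the unitary that acts as $e^{in\theta}$ in degree $n$. For $\zeta=e^{-2i\theta}$ we have

$$1+\zeta=e^{-i\theta}\,2\cos\theta,\qquad A_j+\zeta A_j^\intercal=e^{-i\theta}VX_jV^{-1}.$$

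Hence the integrand in (3.2) equals $\|F(e^{-2i\theta})\|^2$. By Parseval's identity, its mean is at least $\|F(0)\|^2=\|p(A)\Omega\|^2$. □

**Theorem 3.3.** *Let $g\ge1$, $d\ge2$ and $k=\lfloor d/2\rfloor$. Then*

1. $g^{d/4}\le\Lambda(g,d)\le\kappa_{\rm nc}(g,d)\le4^dg^{d/4}$;
2. $g^k\le\kappa_{\rm tr}(g,d)\le4^dg^k$;
3. $\binom{g+k}g\le\kappa_{\rm c}(g,d)\le4^d\binom{g+k}g$.

*Proof.* By Lemma 3.1, only the upper bounds remain. Let $K$ be the Hankel matrix of (3.1) for the operators of Subsection 2.3. Lemma 3.2 gives

$$\sigma_{\min}(K)\ge\min_{0\le n\le d}a_1^2\cdots a_n^2.$$

Suppose that $\|R_\omega\|_2^2\le C$ for all walks of length at most $d$. There are $\binom n{\lfloor n/2\rfloor}$ walks of length $n$, and the square of this number is at most $\binom{2n}n$. Applying the Cauchy-Schwarz inequality in (3.2) yields

$$\|K\|_2\le\sum_{n=0}^db_{2d-2n}\|R_n\|_2^2\le C\sum_{n=0}^d\binom{2d-2n}{d-n}\binom{2n}n=4^dC.$$

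(1) Take $a_n^2=g^{-\ell_n/2}$, where $\ell_n$ is the length of $[n-1,n]\cap[0,d/2]$. Then $\sigma_{\min}(K)\ge g^{-d/4}$.

View a walk $\omega$ of length $n\le d$ and final height $h$ as a continuous path with slopes $\pm1$. Let $\ell$ be the time it spends below the height $d/2$. By (2.3), $\|R_\omega\|_2^2=g^{(n-h-\ell)/2}$. If the path never exceeds $d/2$, then $\ell=n$. Otherwise it needs time at least $d/2$ to reach this height, and at least $d/2-h$ to descend from it, so $\ell\ge d-h$. In both cases $\ell\ge n-h$, and we can take $C=1$.

(2) Take $a_n=1$. Then $X$ is a free semicircular system, whose vacuum state is a trace [VDN92]. Hence $K$ is tracial. We have $\sigma_{\min}(K)\ge1$, and we can take $C=g^k$.

(3) Apply Lemma 3.2 to the coordinate shifts $A_j$ on $\ell^2(\mathbb Z^g)$, graded by the sum of the coordinates, with $\Omega$ the basis vector at the origin. The $X_j$ commute, and $\|p(A)\Omega\|=\|p\|_2$ for commutative polynomials $p$. We obtain a commutative Hankel matrix $K\succeq I$. Writing $\alpha_0=d-|\alpha|$ for an exponent vector $\alpha$, its entries are

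$$K_{\alpha,\beta}=\prod_{j=0}^gb_{\alpha_j+\beta_j}.\tag{3.3}$$

They lie in $[0,4^d]$ and vanish unless $\alpha_j\equiv\beta_j\pmod2$ for all $j$. So every row has at most $\binom{g+k}g$ nonzero entries, and $\|K\|_2\le4^d\binom{g+k}g$. □

**Example 3.4.** Let $d=2$. On the span of $1$ and $g^{-1/2}\sum_jx_j^2$, the matrix constructed in (1) acts as

$$\begin{pmatrix}6&2\\2&1+g^{-1/2}\end{pmatrix}.$$

On the orthogonal complement its eigenvalues lie in $\{g^{-1/2},2g^{-1/2}\}$. Thus $\sqrt g\le\kappa_{\rm nc}(g,2)\le7\sqrt g$.

Theorem 3.3 also compares different decompositions of a polynomial into hermitian squares.

**Corollary 3.5.** *Let $d\ge2$ and $p_i,q_j\in\mathbb R\langle\boldsymbol x\rangle_d$. If $\sum_ip_i^\intercal p_i=\sum_jq_j^\intercal q_j$, then*

$$\sum_i\|p_i\|_2^2\le4^dg^{d/4}\sum_j\|q_j\|_2^2.$$

*The best constant in this inequality is $\kappa_{\rm nc}(g,d)$.*

*Proof.* By (2.1), the inequality holds with the constant $\kappa_{\rm nc}(g,d)$. Let $1\le C<\kappa_{\rm nc}(g,d)$. The compact convex set $\{Y\colon I\preceq Y\preceq CI\}$ contains no Hankel matrix. Hence some symmetric $Z$, orthogonal to all Hankel matrices, satisfies $\operatorname{Tr}(ZY)>0$ on this set. Then $\sum_{u,v}Z_{u,v}u^\intercal v=0$. So the positive and negative parts of $Z$ are Gram matrices of the same polynomial, and $\operatorname{Tr}Z_+>C\operatorname{Tr}Z_-$. □

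## 4. Optimal robustness of the GNS construction

In this section we close the exponential gap between the bounds on $\Lambda(g,d)$ as $g\to\infty$. The lower bound reduces the problem to a Hankel matrix in one variable. The upper bound comes from a finer choice of the weights $a_k$.

Throughout the section $g\ge2$ and $d=2D$. The symbol $\mathbb E$ denotes the mean over independent uniform $\theta,\theta'\in[0,\pi/2]$.

### 4.1. Chebyshev polynomials

Put $\Gamma(t)=\operatorname{arccosh}\max\{1,|t|\}$, and let $T_n$ be the Chebyshev polynomial of degree $n\ge1$. Its leading coefficient is $2^{n-1}$. For real $t$ we have

$$|T_n(t)|\le e^{n\Gamma(t)},\qquad\log^+|t|\le\Gamma(t)\le\log^+|2t|.$$

The next identity is an instance of the representation of an external field by Green functions; cf. [BR99].

**Lemma 4.1.** *For real $t$ we have $\mathbb E\,\Gamma(t\cos\theta)=\log^+|t|$.*

*Proof.* Both sides are even and vanish on $[0,1]$. For $t>1$, Tonelli's theorem and the substitution $u=s\sin\theta$ give

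$$\mathbb E\,\Gamma(t\cos\theta)=\frac2\pi\int_1^t\!\int_{s\cos\theta>1}\frac{\cos\theta\,d\theta\,ds}{\sqrt{s^2\cos^2\theta-1}}=\frac2\pi\int_1^t\!\int_0^{\sqrt{s^2-1}}\frac{du}{\sqrt{s^2-1-u^2}}\,\frac{ds}s=\log t.\qquad□$$

### 4.2. Reduction to one variable

**Lemma 4.2.** *Let $K$ be a pd nc Hankel matrix of order $d$ with $\|K\|_2=1$, and put $\tau_n=\operatorname{Tr}K_{[n]}$. There is a positive measure $\mu$ on $\mathbb R$, with $L^2$ norm $\|\cdot\|_\mu$, such that*

1. *$\int t^{m+n}d\mu\le\tau_n$ for $0\le m,n\le d$;*
2. *$|\sum_nf_n\tau_n|\le\sqrt2\,g^{k/2}\|f\|_\mu$ for every real polynomial $f=\sum_nf_nt^n$ of degree $k\le d$;*
3. *$|f_k|\,g^{k/2}\le\|S_k^{-1}\|_2\,\|f\|_\mu$ for every such $f$.*

*Proof.* Let $\Pi_n$ be the coordinate projection onto the words of length $n$, and put $G_n=K^{1/2}\Pi_nK^{1/2}$. Then

$$\operatorname{Tr}(G_mG_n)=\|\Pi_mK\Pi_n\|_F^2=\sum_{|w|=m+n}\varphi(w)^2$$

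depends only on $m+n$. The $G_n$ are linearly independent, so these numbers form a pd Hankel matrix in one variable. Such a matrix has a representing measure $\mu$. For $G(f)=\sum_nf_nG_n$ we then have $\|G(f)\|_F=\|f\|_\mu$.

(1) This follows from $0\preceq G_m\preceq I$ and $\operatorname{Tr}G_n=\tau_n$.

(2) The left-hand side is $|\operatorname{Tr}G(f)|$, and $\operatorname{rk}G(f)\le1+g+\dots+g^k\le2g^k$.

(3) Let $P$ be the orthogonal projection whose kernel is the range of $K^{1/2}(\Pi_0+\dots+\Pi_{k-1})$. Put $Y=PK^{1/2}\Pi_k$. Then $PG(f)P=f_kYY^\intercal$, and the nonzero block of $Y^\intercal Y$ is $S_k$. Therefore

$$\|f\|_\mu\ge|f_k|\,\|S_k\|_F\ge|f_k|\,g^{k/2}/\|S_k^{-1}\|_2.\qquad□$$

We use Lemma 4.2 in two rounds. The moments of $\mu$ up to degree $d$ bound the traces $\tau_n$. These bound the higher moments, which in turn force some $S_k$ to have a small eigenvalue. Each round contributes one cosine to (1.2).

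**Proposition 4.3.** *As $g,d\to\infty$ with $d$ even, $\liminf\Lambda(g,d)^{4/d}/g\ge e^{\mathfrak m}$.*

*Proof.* Fix $N\ge2$. Put $c_i=\cos\frac{\pi i}{2N}$ for $1\le i<N$, and let $B=1/c_{N-1}$. Comparing the integral in Lemma 4.1 with a lower Riemann sum gives

$$\sum_i\Gamma(c_it)\le N\log^+|t|.\tag{4.1}$$

For $d\ge4N^2$ put $M'=\lfloor d/(4N^2)\rfloor$ and $M=2NM'$, so that $NM\le D$. Let $K$ and $\mu$ be as in Lemma 4.2. Since $\tau_0\le1$, part (1) of that lemma gives

$$\int\max\{1,|t|\}^d\,d\mu\le2.\tag{4.2}$$

*First round.* List the $N$ zeros of $T_N(c_1t)$, and repeat this block until it has appeared $M/N$ times. Continue in the same way with $c_2,\dots,c_{N-1}$. This produces points $z_1,\dots,z_{(N-1)M}\in[-B,B]$. Let $c(l)$ be the number $c_i$ that gave rise to $z_l$, and put

$$p_k(t)=\prod_{l\le k}(t-z_l),\qquad\rho_k=\prod_{l\le k}2c(l).$$

A complete block contributes the factor $2T_N(c_it)$ to $\rho_kp_k$, and there are at most $M$ blocks. A final incomplete block contributes at most $4^Ne^{N\Gamma(c_it)}$ in absolute value, because $|2c_i(t-z_l)|\le4e^{\Gamma(c_it)}$. By (4.1),

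$$\rho_k|p_k(t)|\le4^N2^M\max\{1,|t|\}^D.$$

Thus $\rho_k\|p_k\|_\mu\le\sqrt2\,4^N2^M$ by (4.2).

Let $n\le(N-1)M$. Newton's interpolation formula reads $t^n=\sum_{k\le n}\nu_{n,k}p_k(t)$. Here $\nu_{n,n}=1$, and for $k<n$ the coefficient $\nu_{n,k}$ is the sum of all monomials of degree $n-k$ in $z_1,\dots,z_{k+1}$. In particular, $|\nu_{n,k}|\le\binom nkB^{n-k}$. Apply Lemma 4.2(2) to each $p_k$ and use $\rho_n\le2^{n-k}\rho_k$. This yields

$$\rho_n\tau_n\le2\cdot4^N2^M(\sqrt g+2B)^n\le Cg^{n/2},\qquad C:=2\cdot4^N2^M\Big(1+\frac{2B}{\sqrt g}\Big)^d.\tag{4.3}$$

*Second round.* Write $s=t/\sqrt g$. The $c_i$ decrease and $M$ is even, so

$$\exp\Big(M\sum_i\log^+|2c_is|\Big)=\max_{0\le r<N}\rho_{rM}\,s^{rM}.$$

By Lemma 4.2(1) and (4.3), we have $\int t^d\rho_{rM}s^{rM}d\mu\le C$ for each $r$. Hence

$$\int t^d\exp\Big(M\sum_i\log^+|2c_is|\Big)d\mu\le NC.\tag{4.4}$$

Now consider

$$f(t)=t^D\prod_{(i,j)\colon4c_ic_j>1}T_{M'}(2c_ic_js).$$

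Applying (4.1) at the points $2c_is$ shows that $f^2$ is at most the integrand in (4.4). So $\|f\|_\mu^2\le NC$. The degree $k$ of $f$ satisfies $d/2\le k\le3d/4$, and its leading coefficient satisfies

$$f_k\ge2^{-N^2}g^{-(k-D)/2}e^{N^2M'\mathfrak m_N},\qquad\mathfrak m_N:=\frac1{N^2}\sum_{i,j}\log^+(4c_ic_j).$$

Lemma 4.2(3) now gives

$$\operatorname{sens}(K)\ge\|S_k^{-1}\|_2\ge2^{-N^2}(NC)^{-1/2}e^{N^2M'\mathfrak m_N}\,g^{d/4}.$$

Since $4N^2M'/d\to1$ and $M\le d/(2N)$, the lower limit in question is at least $2^{-1/N}e^{\mathfrak m_N}$. Finally, $\mathfrak m_N\to\mathfrak m$ as $N\to\infty$. □

### 4.3. Asymptotically extremal Hankel matrices

Fix $0<\delta\le1/4$ and assume $g\ge(4/\delta)^{2/\delta}$. In particular, $2/\sqrt g\le\delta$. Let $\chi\colon[0,1]\to[0,2]$ be the nonincreasing rearrangement of $2\cos\theta\cos\theta'$, extended by zero to $[0,2]$. For $1\le k\le D$ define

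$$c_k=\max\Big\{\cos\frac{\pi(k-1)}{2D},\,\delta\Big\},\qquad c_{D+k}=\frac1{\sqrt g}\max\Big\{\chi\Big(\frac{2(k-1)}D\Big),\,\frac12\Big\}.$$

Then $1=c_1\ge\dots\ge c_d\ge1/(2\sqrt g)$. In Subsection 2.3 take

$$a_k^2=\frac1{2c_k\sqrt g}\le1\qquad(1\le k\le d).$$

The weights with $k>d$ play no role. Let $K$ be the Gram matrix of the vectors $w(X)\Omega$ with $|w|\le d$. It is an nc Hankel matrix.

The vector $w(X)\Omega$ equals $a_1\cdots a_{|w|}w$ plus a combination of shorter words. Hence $K$ is pd and $S_k=a_1^2\cdots a_k^2I$. Comparing Riemann sums of bounded monotone functions with their integrals, we get

$$\|S_k^{-1}\|_2\le\prod_{l=1}^da_l^{-2}=g^{d/4}\exp\Big(\frac d4(\mathfrak m+2\lambda_\delta)+O_\delta(1)\Big),\tag{4.5}$$

where $\lambda_\delta=\mathbb E\log(2\max\{\cos\theta,\delta\})$. As $\delta\to0$, we have $\lambda_\delta\to\mathbb E\log(2\cos\theta)=0$.

It remains to estimate $\|K\|_2$. For a walk $\omega$ with final height $h$, formula (2.3) becomes

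$$\|R_\omega\|_2^2=g^{-h/2}\prod_{\text{steps}}\frac1{2c_k},\tag{4.6}$$

where $k$ is the level of the step.

**Lemma 4.4.** *For $n\le d$ and any $h$, the sum of $\|R_\omega\|_2^2$ over the walks of length $n$ and final height $h$ is at most $4d$.*

*Proof.* Let $1\le t\le2\sqrt g$, and put $s=t/\sqrt g$ and $Q=\mathbb E\log^+(2s\cos\theta)$. Upper Riemann sums and Lemma 4.1 give

$$\sum_{k\le D}\Gamma(c_kt)\ge D\log t,\qquad\sum_{D<k\le d}\Gamma(c_kt)\ge\frac D2\,\mathbb E\,\Gamma(2s\cos\theta\cos\theta')=\frac D2Q.$$

In the other direction, $\Gamma(c_kt)\le\frac12\log g+\log^+(2c_ks)$. The last term vanishes if $c_k\le\delta$, and in particular for $k>D$. Therefore

$$\sum_{k\le h}\Gamma(c_kt)\le\frac h2\log g+\log4+DQ.$$

Together these estimates give

$$t^n\exp\Big(\sum_{k\le h}\Gamma(c_kt)-2\sum_{k\le d}\Gamma(c_kt)\Big)\le4g^{h/2}.\tag{4.7}$$

The case $n=0$ of the lemma is trivial. Otherwise consider the walks with a given maximal height $r\ge1$, and put $t=1/c_r$. Give a step of level $k\le r$ the weight $1/(2c_kt)\le1/2$.

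A path that starts at $k-1$ and stops on first reaching $k$ uses only levels at most $k$. Its steps thus have weight at most $1/(2c_kt)$. By the generating function of the Catalan numbers, the total weight of such paths is at most

$$\sum_{j\ge0}\frac1{j+1}\binom{2j}j(2c_kt)^{-2j-1}=e^{-\Gamma(c_kt)}.$$

Cut each walk at its first and last visits to $r$. The initial pieces have total weight at most $\prod_{k\le r}e^{-\Gamma(c_kt)}$. The final pieces, read backwards, have total weight at most $\prod_{h<k\le r}e^{-\Gamma(c_kt)}$. Once these two pieces are chosen, the middle piece has a fixed length, so its possible choices have total weight at most $1$.

Since $\Gamma(c_kt)=0$ for $k\ge r$, the sum of $\prod_{\text{steps}}(2c_k)^{-1}$ over our walks is at most the left-hand side of (4.7). By (4.6), each of the at most $d$ values of $r$ contributes at most $4$. □

To pass from Lemma 4.4 to $\|R_n\|_2$, we group the walks by their unmatched steps. Part (1) of the next lemma is an estimate for the meander Gram matrix of [DGG97].

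**Lemma 4.5.** *Let $n\le d$, $U\subseteq\{1,\dots,n\}$ and $h=|U|$. Put $e(U)=|U\setminus\{1,\dots,h\}|$, and let $R_U$ be the sum of $R_\omega$ over the walks of length $n$ with $U(\omega)=U$. Then*

1. *$\|R_U\|_2^2\le4d\,(1+g^{-1/4})^d$;*
2. *each of these walks satisfies $\|R_\omega\|_2^2\le\delta^{-d}g^{-e(U)/2}$.*

*Proof.* (1) Put $v=(n-h)/2$. Separating the positions in $U$ from the others, we have $R_\omega=a(\omega)\,I\otimes\xi_\omega^\intercal$. Here $\xi_\omega$ is the indicator vector of those assignments of letters to the $2v$ positions outside $U$ that are constant on matched pairs. Hence $\langle\xi_\omega,\xi_{\omega'}\rangle=g^c$, where $c$ is the number of cycles in the union of the two matchings.

Suppose that $\omega$ and $\omega'$ differ in $j$ steps. None of these $j$ positions belongs to a common pair, so all of them lie on cycles with at least four points. Thus $c\le v-j/4$. The Gram matrix of the unit vectors $g^{-v/2}\xi_\omega$ therefore has row sums at most $\sum_j\binom njg^{-j/4}\le(1+g^{-1/4})^d$. It follows that

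$$\|R_U\|_2^2\le(1+g^{-1/4})^d\sum_{U(\omega)=U}\|R_\omega\|_2^2,$$

and Lemma 4.4 applies.

(2) Let $u$ be the number of steps of level greater than $D$. By (4.6), $\|R_\omega\|_2^2\le\delta^{-d}g^{(u-h)/2}$. It suffices to show that $u\le|U\cap\{1,\dots,h\}|$, and we may assume $u>0$.

Suppose that $\omega$ first reaches $D$ at time $D+2l$, that is, after $l$ down steps. Let $y\le\min\{h,D\}$ be its least height from then on. At least $D-y$ later steps have level at most $D$, so

$$u\le2D-(D+2l)-(D-y)=y-2l.$$

For $i\le y$, the $i$th unmatched step is the last step from $i-1$ to $i$. It occurs by time $D+2l$, so at most $l$ down steps precede it. Its position is therefore at most $i+2l$. Thus the first $y-2l$ elements of $U$ are at most $y\le h$. □

**Theorem 4.6.** *For every $0<\varepsilon<1$ there is $N_0$ such that*

$$\big((e^{\mathfrak m}-\varepsilon)g\big)^{d/4}\le\Lambda(g,d)\le\big((e^{\mathfrak m}+\varepsilon)g\big)^{d/4}$$

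*for all $g\ge N_0$ and all even $d\ge N_0$.*

*Proof.* The lower bound is Proposition 4.3. For the upper bound let $K$ be the matrix constructed above, and write $\eta(x)=-x\log x-(1-x)\log(1-x)$.

A set $U$ with $e(U)\le\delta d$ differs from $\{1,\dots,|U|\}$ in at most $2\delta d$ places. So there are at most $(d+1)e^{\eta(2\delta)d}$ such sets, and Lemma 4.5(1) applies to each of them. By Lemma 4.5(2), all the remaining walks contribute at most $2^d\delta^{-d/2}g^{-\delta d/4}\le1$ to $\|R_n\|_2$. Hence

$$\|R_n\|_2\le1+2\sqrt d\,(d+1)\,e^{\eta(2\delta)d}(1+g^{-1/4})^{d/2}.$$

Combine this with $\|K\|_2\le\sum_{n\le d}\|R_n\|_2^2$ and (4.5). As $g,d\to\infty$ with $d$ even, we obtain

$$\limsup\Lambda(g,d)^{4/d}/g\le\exp\big(\mathfrak m+2\lambda_\delta+8\eta(2\delta)\big).$$

Letting $\delta\to0$ finishes the proof. □

**Remark 4.7.** Truncation shows that $\Lambda(g,d)$ is nondecreasing in $d$. So the parity of $d$ is immaterial if one lets $d\to\infty$ first and $g\to\infty$ afterwards. The proof of Proposition 4.3 finds the sensitive truncation at an order between $d/2$ and $3d/4$. It makes no assertion about the truncation of order $d-1$ alone.

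## 5. The commutative growth rate

We now fix $g$ and let $d\to\infty$. Put $n=g+1$. Let $C_n(m)$ be the least constant such that every real form $P$ of degree $m$ in $n$ variables satisfies

$$\max_{\mathbb T^n}|P|\le C_n(m)\max_{[-1,1]^n}|P|,$$

where $\mathbb T$ is the complex unit circle. The asymptotic complexification constant of $\ell_\infty^n$ was computed in [ACP26]. With Clausen's function written as an integral, the result is

$$\limsup_{m\to\infty}C_n(m)^{1/m}=\beta_n:=\exp\Big(\frac{2n}\pi\int_0^{\pi/(2n)}\log(2\cos\theta)\,d\theta\Big).\tag{5.1}$$

For $g\ge2$, a pd commutative Hankel matrix need not have a representing measure, so pointwise inequalities cannot simply be integrated. We use Reznick's theorem [Rez95] instead: if $F$ is a positive definite form, then $(\sum_jy_j^2)^rF$ is a sum of squares for some $r$.

**Theorem 5.1.** *For every $g\ge1$ we have $\lim_{d\to\infty}\kappa_{\rm c}(g,d)^{1/d}=\beta_{g+1}^2$. This rate is attained by the matrices (3.3).*

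*Proof.* Identify polynomials of degree at most $d$ with forms of degree $d$ in $y_0,\dots,y_g$. For the matrix $K$ in (3.3), the number $4^{-d}\varphi(P^2)$ is the mean square of $P(\cos\theta_0,\dots,\cos\theta_g)$ over $[0,2\pi]^n$. This function has at most $(2d+1)^n$ nonzero Fourier coefficients. Hence

$$\|P\|_2^2\le\max_{\mathbb T^n}|P|^2\le C_n(d)^2(2d+1)^n4^{-d}\varphi(P^2).$$

Since $\|K\|_2\le4^d\binom{g+d}g$, formula (5.1) gives $\limsup_d\operatorname{cond}(K)^{1/d}\le\beta_n^2$.

For the converse let $1<\beta<\beta_n$. By (5.1), there are a real form $Q$ of some degree $m$ and a point $z\in\mathbb T^n$ with

$$\max_{[-1,1]^n}|Q|<1,\qquad|Q(z)|^2\ge n\beta^{2m}.$$

Put $B=\sum_jy_j^{2m}$. Then $B-Q^2$ is positive definite, so $(\sum_jy_j^2)^r(B-Q^2)$ is a sum of squares for some $r$.

For large $d$ write $d=ml+s$ with $r\le s<r+m$. Put $W=(\sum_jy_j^2)^s$ and $P=y_0^sQ^l$. Then

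$$WB^l-P^2=W(B-Q^2)\sum_{i=0}^{l-1}B^iQ^{2(l-1-i)}+(W-y_0^{2s})Q^{2l}$$

is a sum of squares of forms of degree $d$. Moreover, $WB^l$ is a sum of $n^{s+l}$ squares of monomials. Every pd commutative Hankel matrix $K$ of order $d$ therefore satisfies

$$\sigma_{\min}(K)\|P\|_2^2\le\varphi(P^2)\le\varphi(WB^l)\le n^{s+l}\|K\|_2.$$

On the other hand, $\binom{g+d}g\|P\|_2^2\ge|P(z)|^2\ge n^l\beta^{2ml}$. Consequently

$$\operatorname{cond}(K)\ge\beta^{2(d-s)}n^{-s}\binom{g+d}g^{-1}.$$

As $s$ is bounded, $\liminf_d\kappa_{\rm c}(g,d)^{1/d}\ge\beta^2$. Now let $\beta\to\beta_n$. □

**Remark 5.2.** For $g=1,2,3$ the rates are approximately $3.210$, $3.641$ and $3.796$, the first being Beckermann's. They tend to $4$ as $g\to\infty$. Hence the base $4$ in Theorem 3.3(3) cannot be replaced by a smaller absolute constant.

## 6. Conclusions

For fixed $d\ge2$ and growing $g$, the best condition number of a pd Hankel matrix has order $g^{d/4}$ in the free setting, and order $g^{\lfloor d/2\rfloor}$ in the tracial and commutative settings. In the free setting the GNS construction itself has a Lipschitz constant of at least $g^{d/4}/\|K\|_2$ at some truncation, so this loss is not caused by the estimate (1.1).

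For that Lipschitz constant we found the asymptotically exact base $(e^{\mathfrak m}g)^{1/4}$. The exact bases for $\kappa_{\rm nc}$ and $\kappa_{\rm tr}$ remain undetermined, and Theorem 3.3 locates them within a factor of $4$. Our lower bounds concern pd matrices in the monomial basis. They do not apply to the least nonzero eigenvalue of a singular Hankel matrix.
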